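# Meta-Learning Online Control with Similar Feedback Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study meta-learning across $N$ online control tasks. Each task has its own known linear system with $n$ states and $m$ inputs, a horizon $T$, and adversarial disturbances and convex costs. Regret in a task is measured against its best linear feedback gain, but the existing guarantee measures task similarity in the parameters of a convex relaxation. We ask what can be transferred when the optimal gains themselves are similar. We give a polynomial-time algorithm with meta-regret $\mathcal O\big(\sqrt{mT}\,(D_K+N^{-1/4}+N^{-c\lambda/\log(Cm)})\big)$, independent of $n$. Here $D_K$ is the diameter of the optimal gains, and $\lambda=\log(1+\gamma/\delta)$ compares the stability margin $\gamma$ with the spread $\delta$ of the systems. Under a conjecture on local pseudorandom generators, no polynomial-time algorithm improves the exponent $\lambda/\log m$ by more than a constant factor. This holds even if all tasks have the same unique optimal gain, in which case unlimited computation gives zero regret from the second task on. A gap remains when the system never changes: the optimal polynomial-time rate is then $\sqrt{mT/N}$, whereas unlimited computation achieves $\sqrt{mT}/N$.

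## I. Introduction

Meta-learning uses earlier tasks to shorten the learning of a new one. In online convex optimization (OCO), its benefit is well understood. If the optimal parameters of the tasks lie in a small set, the average regret scales with the diameter of that set [3].

Muthirayan, Kalathil and Khargonekar [1] carried this principle to online control. Their meta-learning online control (M-OC) algorithm learns an initialization for the disturbance-action controller of Agarwal et al. [2]. Its meta-regret scales as $D^*\sqrt T$, where $D^*$ is the diameter of the optimal disturbance-action parameters.

Two policy classes appear in that result. Regret is measured against linear feedback gains, while similarity is measured in a convex relaxation of them. For one task the distinction is harmless. Across tasks it matters, because the map from a gain to its relaxed parameter depends on the system. Tasks with the same optimal gain can therefore have a large $D^*$.

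In this paper we ask: *how much can a meta-learner gain if the tasks have similar optimal feedback gains?* The extreme case looks trivial. If all tasks have the same unique optimal gain, one can find it after the first task and use it thereafter. Finding it, however, is a nonconvex problem, which the relaxation was introduced to avoid. The question is whether some other efficient method, not necessarily playing linear feedback, can achieve the same transfer.

**Our contributions:** We give an efficient algorithm for arbitrary gain similarity (Theorem 1) and matching conditional lower bounds (Theorem 2). The table summarizes the case of a common unique optimal gain, with $N$ polynomial in $m$ and problem constants suppressed.

| Meta-learner | Meta-regret divided by $\sqrt{mT}$ |
|---|---|
| Unlimited computation | $\mathcal O(1/N)$ |
| Polynomial time, one system | $\Theta(N^{-1/2})$ |
| Polynomial time, systems within distance $\delta$ | $N^{-\Theta(\log(1+\gamma/\delta)/\log m)}$ |

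The number of inputs governs the transfer. With a bounded number of inputs, $\mathrm{poly}(1/\epsilon)$ tasks reduce the regret bound by a factor $\epsilon$, however many states there are. With many inputs and varying systems, polynomially many tasks yield only a constant factor.

**Related Works:**

*Online Control:* The single-task bound of [2] was sharpened in [4], and Xu [5] obtains $\mathcal O(\gamma^{-1}\sqrt{nT})$ against linear feedback. These bounds do not improve with the number of tasks. The closest hardness result is that of Minasyan et al. [6], who show that computing the best gain for a time-varying system is NP-hard. As they note, this does not exclude improper learning. Our lower bounds cover improper learners, and each of our tasks is time invariant.

*Meta-Learning:* Toso et al. [7] learn a common initial gain for a family of linear quadratic regulators by policy gradient. Denevi et al. [8] let the initialization depend on side information through a given feature map. Our algorithm is of this second kind, and our contribution is a feature map that attains the optimal order of the exponent. We handle constraints and the unknown $D_K$ with the reductions of Cutkosky and Orabona [9], whose approach was applied to multi-task learning in [10]. The perturbation formula behind our features is familiar from system level synthesis [11].

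*Hardness of Learning:* Cryptographic hardness of improper learning goes back to Kearns and Valiant [12], and it was paired with a polynomial kernel method in [13]. We use Goldreich's generator [14], following Daniely and Vardi [15]. A different computational gap in OCO, for comparators that switch among a few points, appears in [16].

**Notations:** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and linear maps, and $\|\cdot\|_F$ is the Frobenius norm. Direct sums and tensor products carry their Hilbert norms. Standard basis vectors are written $\mathbf e_j$, and $\operatorname{sgn}0=1$.

## II. Problem Setting

We use the setting of [1]. In task $i=1,\dots,N$, the state $x_{i,t}\in\mathbb R^n$ and the input $u_{i,t}\in\mathbb R^m$ obey
$$x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\qquad x_{i,1}=0,\quad 1\le t\le T.$$
The controller chooses $u_{i,t}$, pays $c_{i,t}(x_{i,t},u_{i,t})$, and then observes $c_{i,t}$ and the next state.

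Fix $\kappa\ge1$ and $\gamma\in(0,1/2]$. A gain $K$ is $(\kappa,\gamma)$-strongly stable for task $i$ if $\|K\|\le\kappa$ and $\|Q^{-1}(A_i-B_iK)Q\|\le1-\gamma$ for some $Q$ with $\|Q\|,\|Q^{-1}\|\le\kappa$. These gains form a compact set $\Pi_i$, and they satisfy
$$\|(A_i-B_iK)^h\|\le\kappa^2(1-\gamma)^h.\tag{1}$$
The system $\theta_i=[A_i,B_i]$ and one gain $K_i\in\Pi_i$ are given at the start of the task.

Let $J_i(K)$ be the total cost of the policy $u=-Kx$, and let $K_i^\star$ minimize it over $\Pi_i$. The **task regret** and the **meta-regret** are
$$R_T^i=\sum_{t=1}^Tc_{i,t}(x_{i,t},u_{i,t})-J_i(K_i^\star),\qquad R_N^{\rm meta}=\frac1N\sum_{i=1}^NR_T^i.$$
We measure similarity by the **gain diameter**
$$D_K=\max_{i,j}\|K_i^\star-K_j^\star\|.$$
Our upper bound holds for every choice of the minimizers.

**Assumption 1 (System Model).** For all $i,j,t$, we have $\|\theta_i\|\le\kappa_\theta$, $\|w_{i,t}\|\le\kappa_w$ and $\|\theta_i-\theta_j\|\le\delta$.

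**Assumption 2 (Cost Functions).** Each $c_{i,t}$ is convex, and its subgradients at $(x,u)$ have norm at most $G\max\{1,\|(x,u)\|\}$.

The bound $\delta$ is no restriction, since $\delta=2\kappa_\theta$ is always valid. Put
$$\lambda=\log(1+\gamma/\delta),$$
with $\lambda=\infty$ if $\delta=0$. The constants $C,C_0,C_1,L$ depend only on $\kappa,\gamma,\kappa_\theta,\kappa_w,G$, and $C$ may change from line to line.

## III. Review: Online Control Algorithm

We recall the controller of [2], without truncating its memory (as in [4]). A sequence of matrices is identified with the power series $M=\sum_hM^{[h]}z^h$, taken modulo $z^T$. Its norm is given by
$$\|M\|^2=\sum_{h\ge0}(h+1)^2\|M^{[h]}\|_F^2.$$
Let $\mathcal X$ be the Hilbert space of $m\times n$ series. With parameter $M\in\mathcal X$, the controller plays
$$u_{i,t}=-K_ix_{i,t}+\sum_{h\ge0}M^{[h]}w_{i,t-1-h},\tag{2}$$
where $w_{i,t}=0$ for $t\le0$.

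For a gain $K$, define
$$E_K=\begin{bmatrix}I\\-K\end{bmatrix},\qquad Y_i^K=E_K(I-z\theta_iE_K)^{-1},\qquad \Gamma_i=\begin{bmatrix}0\\I\end{bmatrix}+zY_i^{K_i}B_i.$$
The series $Y_i^K$ is the response of $(x,u)$ to past disturbances under $u=-Kx$. The series $\Gamma_i$ is the response to an input added to $-K_ix$. The policy $u=-Kx$ coincides with (2) for the parameter
$$M_i(K)=[K_i,I]\,Y_i^K=(K_i-K)\big(I-z(A_i-B_iK)\big)^{-1},\tag{3}$$
and consequently
$$Y_i^K=Y_i^{K_i}+\Gamma_iM_i(K).\tag{4}$$
By (1), the convex set
$$\mathcal M=\{M\in\mathcal X:\ \|M^{[h]}\|\le2\kappa^3(1-\gamma)^h\text{ for all }h\}$$
contains $M_i(K)$ for every $K\in\Pi_i$. Its elements have norm at most $C\sqrt m$.

The following form of the standard reduction to OCO is proved in Appendix A.

**Lemma 1.** *There is a constant $L$ with the following property. Suppose (2) is played in task $i$ with parameters $M_1,\dots,M_T\in\mathcal M$. After step $t$, the controller can compute $\nabla_t\in\mathcal X$ with $\|\nabla_t\|\le L$ such that*
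$$R_T^i\le\sum_{t\le T}\langle\nabla_t,M_t-M_i(K_i^\star)\rangle+L\sum_{t<T}\|M_{t+1}-M_t\|.$$

Projected gradient descent with step $\eta$, gradients $g_t$ and iterates $a_t$ satisfies, for every feasible $a$ [17],
$$\sum_t\langle g_t,a_t-a\rangle\le\frac{\|a_1-a\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.\tag{5}$$
With Lemma 1, this gives regret $C\sqrt{mT}$ for independent learning.

*Remark 1 (Gain diameter and parameter diameter).* Take scalar tasks with $|A_i|\le1/4$, $B_i=1$, $K_i=0$, $w_{i,1}\ne0$ and cost $|u+x/4|$. Every task has optimal gain $1/4$, so $D_K=0$. The corresponding parameters are $M^{[h]}=-\frac14(A_i-\frac14)^h$, and their diameter is of the order of the spread of the systems. The guarantee of [1] therefore does not vanish as $N\to\infty$.

## IV. Meta-learning Online Control Algorithm

### A. A Polynomial-Time Algorithm

The parameter of a shared gain moves with the system, so we learn a map from systems to parameters. Let $\Delta_i=\theta_i-\theta_1$. The factorization $I-z\theta_iE_K=(I-z\Delta_iY_1^K)(I-z\theta_1E_K)$ gives the formal identity
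$$Y_i^K=\sum_{j\ge0}Y_1^K\,(z\Delta_iY_1^K)^j.\tag{6}$$
By (4), its $j$th term is a linear function of the $(j+1)$st tensor power of $(1,M_1(K))$. We treat these tensor powers as free variables.

Let $\mathcal Q=\mathbb R\oplus\mathcal X$. For $\phi=(\phi_0,X')\in\mathcal Q$, put $Y(\phi)=\phi_0Y_1^{K_1}+\Gamma_1X'$. Define linear maps $\mathcal B_i:\mathcal X\otimes\mathcal Q\to\mathcal X$ and $\Psi_{i,j}:\mathcal Q^{\otimes(j+1)}\to\mathcal X$ by
$$\mathcal B_i(X\otimes\phi)=zX\Delta_iY(\phi),\qquad\Psi_{i,0}\phi=[K_i,I]\,Y(\phi),\qquad\Psi_{i,j}=\mathcal B_i(\Psi_{i,j-1}\otimes I).$$

Fix a degree $d\ge0$. Put $\chi=\sqrt2\kappa^3$ and $H=(d+1)/(2e\chi\delta)$, and let $\mathcal T$ delete the coefficients with $h>H$. The feature map of task $i$ is
$$\Psi_i\omega=\mathcal T\sum_{j=0}^d\Psi_{i,j}\,\omega_j,\qquad\omega\in\mathcal H=\bigoplus_{j=0}^d\mathcal Q^{\otimes(j+1)}.$$

The algorithm adds a task-specific correction $rU$ to the prediction $\Psi_i\omega$. The variables $\omega$ and $r$ are learned across tasks, and the direction $U$ is learned within each task.

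> **Algorithm 1: Lifted Meta-learning Online Control**
>
> **Input:** $N,T,\delta,d$ and the problem constants.
>
> Set $\omega=0$, $r=0$, $\eta=\sqrt m/(L\sqrt{NT})$ and $r_{\max}=C_1(2\kappa+1)\sqrt m$, with $C_1$ from Lemma 2 below.
>
> For each task $i$, reset $U=0\in\mathcal X$. Then, for $t=1,\dots,T$:
> 1. Put $\widetilde M=\Psi_i\omega+rU$ and $M=\mathrm{Proj}_{\mathcal M}\widetilde M$. Play (2).
> 2. Compute $\nabla$ as in Lemma 1. With the convention $0/0=0$, put
> $$\xi=\nabla+L\frac{\widetilde M-M}{\|\widetilde M-M\|},\qquad g=\langle\xi,U\rangle+\frac{2L}{\sqrt T}.$$
> 3. Update
> $$\omega\leftarrow\omega-\eta\Psi_i^*\xi,\qquad r\leftarrow\mathrm{Proj}_{[0,r_{\max}]}(r-\eta g),\qquad U\leftarrow\mathrm{Proj}_{\|U\|\le1}\Big(U-\frac{\xi}{L\sqrt T}\Big).$$

The algorithm does not know $D_K$, and it never computes a task optimum.

**Theorem 1.** *Suppose Assumptions 1–2 hold. Algorithm 1 can be run in time polynomial in $n,m,T,N,d$, and for a constant $C_0\ge2$,*
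$$R_N^{\rm meta}\le C\sqrt{mT}\left(D_K+\frac{(C_0m)^d}{\sqrt N}+\exp\Big(-\frac{\lambda(d+1)}{16\kappa^3}\Big)\right).$$
*In particular, $d=\lfloor\log N/(4\log(C_0m))\rfloor$ gives*
$$R_N^{\rm meta}\le C\sqrt{mT}\left(D_K+N^{-1/4}+N^{-\lambda/(64\kappa^3\log(C_0m))}\right).\tag{7}$$
*If $\delta=0$, then $d=0$ gives $R_N^{\rm meta}\le C\sqrt{mT}\,(D_K+N^{-1/2})$.*

Running time counts arithmetic operations, subgradient evaluations and singular value decompositions. The proof only sums one-step inequalities, so these operations can be rounded to polynomially many bits.

*Remark 2 (Comparison with M-OC).* As $N\to\infty$, the bound (7) tends to $CD_K\sqrt{mT}$, however different the systems are. In the example of Remark 1 it tends to zero. Meta-regret $C(D_K+\epsilon)\sqrt{mT}$ is reached with $\epsilon^{-2}(C_0m)^{32\kappa^3\log(1/\epsilon)/\lambda}$ tasks, a number that does not depend on $n$ or $T$.

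*Remark 3 (The term $D_K$ is necessary).* The usual random-sign argument applies. Let $n=m<T$, $A_i=B_i=0$ and $D\le1$. For each $j$, present the state $\mathbf e_j$ for $\lfloor(T-1)/m\rfloor$ steps with cost $|u_j+D\varepsilon/2|$, using fresh uniform signs $\varepsilon$. Every controller pays at least $D/2$ per such step in expectation. The diagonal gain with entries $\pm D/2$, chosen by majority, is optimal, so $D_K\le D$. Khintchine's inequality $\mathbb E|\varepsilon_1+\dots+\varepsilon_r|\ge\sqrt{r/2}$ then gives expected meta-regret at least $D\sqrt{mT}/4$.

### B. Limits of Polynomial-Time Algorithms

Fix a predicate $P:\{\pm1\}^k\to\{\pm1\}$. Draw a uniform seed $s\in\{\pm1\}^\nu$ and $\nu^\alpha$ independent uniform ordered $k$-tuples $S$ of distinct indices. Call $P$ *secure for stretch $\alpha$* if no randomized polynomial-time algorithm, given the tuples, distinguishes the labels $P(s_S)$ from independent uniform signs with advantage above $1/3$ for all large $\nu$.

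**Assumption 3 (Local Generators).** For every integer $\alpha>1$, some predicate is secure for stretch $\alpha$.

**Assumption 4 (XOR-MAJ).** For every integer $\alpha>1$, the XOR of $5\alpha$ bits with the majority of $37\alpha$ further bits is secure for stretch $\alpha$.

Assumption 3 is the main assumption of [15]. Assumption 4 implies it, and is a case of the conjecture of Applebaum and Lovett [18] as stated in [15, Section 2.2].

Call a task sequence *aligned* if it satisfies Assumptions 1–2 with $\kappa_\theta=\kappa_w=G=1$ and all its tasks have the same unique optimal gain.

**Theorem 2.** *Fix $\kappa\ge1$, rationals $\gamma\in(0,1/2]$ and $\delta\in(0,1]$, and an integer $\sigma\ge1$. Let $n=m$. Let $N\le m^\sigma$ and $m^8\le T\le\mathrm{poly}(m)$ be efficiently computable functions of $m$. Suppose Assumption 3 holds. For every randomized polynomial-time meta-policy, each of the following holds for infinitely many $m$.*

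*(a) There is an aligned sequence with $\theta_1=\dots=\theta_N$ on which*
$$\mathbb E R_N^{\rm meta}\ge c\sqrt{mT/N}.$$

*(b) There is an aligned sequence on which*
$$\mathbb E R_N^{\rm meta}\ge c_\sigma\sqrt{mT}.$$

*Here $c>0$ depends only on $\kappa,\gamma$, and $c_\sigma>0$ depends only on $\kappa,\gamma,\delta,\sigma$. Under Assumption 4 one can take $c_\sigma=c\,e^{-600\lambda\sigma}$, which equals $c\,N^{-600\lambda/\log m}$ when $N=m^\sigma$.*

*Remark 4 (The obstacle is computational).* On an aligned sequence, a learner with unlimited computation can minimize $J_1$ after the first task and play the minimizer thereafter. Its meta-regret is at most $C\sqrt{mT}/N$. Part (a) shows that efficient learners cannot match this even without any variation in the system.

*Remark 5 (Tightness).* Part (a) matches Theorem 1 up to a constant factor. For varying systems, take $N=m^\sigma$ and $m\to\infty$. Under Assumption 4, the best polynomial-time coefficient of $\sqrt{mT}$ on aligned sequences lies between
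$$c\,e^{-600\lambda\sigma}\qquad\text{and}\qquad C\,e^{-\lambda\sigma/(64\kappa^3)}.$$
For fixed small $\epsilon$, reaching meta-regret $\epsilon\sqrt{mT}$ therefore takes $m^{\Theta(\log(1/\epsilon)/\lambda)}$ tasks. The constants in this exponent depend only on $\kappa$.

## V. Regret Analysis

The upper bound rests on the following lemma.

**Lemma 2.** *There are constants $C_0\ge2$ and $C_1$ such that, with $\psi^2=C_0(C_0m)^d$:*

*(i) $\|\Psi_i\|\le\psi$ for every $i$.*

*(ii) Some $\bar\omega\in\mathcal H$ with $\|\bar\omega\|\le\psi\sqrt m$ satisfies, for every $i$,*
$$\|M_i(K_i^\star)-\Psi_i\bar\omega\|\le\bar r:=C_1\sqrt m\,\big(D_K+e^{-\lambda(d+1)/(16\kappa^3)}\big).$$

Part (i) is free of $n$ because each multiplication by an unknown series contracts an index of size $m$. Part (ii) truncates (6) in both degree and lag, since the series need not converge uniformly in $T$. The proof is in Appendix B.

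### A. Proof of Theorem 1

Write $M_i(K_i^\star)=\Psi_i\bar\omega+\bar r\bar U_i$ with $\|\bar U_i\|\le1$. Since $D_K\le2\kappa$, we have $\bar r\le r_{\max}$. At every step, $\|\xi\|\le2L$ and $|g|\le4L$.

For $M'\in\mathcal M$, the projection satisfies $\langle\widetilde M-M,M-M'\rangle\ge0$. Together with $\|\nabla\|\le L$, this gives
$$\langle\nabla,M-M'\rangle\le\langle\xi,\widetilde M-M'\rangle.$$
Projections are nonexpansive, so within a task
$$\|M_{t+1}-M_t\|\le2L\eta\psi^2+4L\eta+2r_t/\sqrt T.$$
Lemma 1 now yields
$$NR_N^{\rm meta}\le\sum_{i,t}\Big(\langle\xi,\widetilde M-M_i(K_i^\star)\rangle+\frac{2Lr}{\sqrt T}\Big)+6L\psi^2\sqrt{mNT}.$$
Each summand equals
$$\underbrace{\langle\Psi_i^*\xi,\omega-\bar\omega\rangle}_{\text{shared map}}+\underbrace{g\,(r-\bar r)}_{\text{radius}}+\bar r\,\underbrace{\big(\langle\xi,U-\bar U_i\rangle+2L/\sqrt T\big)}_{\text{task direction}}.$$
Apply (5) over all $NT$ steps to the first two terms. Their sums are at most $3L\psi^2\sqrt{mNT}$ and $C\sqrt{mNT}$. Apply (5) within each task to the last bracket, whose sum is at most $5L\sqrt T$ per task. Hence
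$$R_N^{\rm meta}\le C\psi^2\sqrt{mT/N}+5L\bar r\sqrt T,$$
which is the stated bound. The two special cases follow by substitution.

For the running time, note that $\omega=-\eta\sum_{i'\le i}\Psi_{i'}^*\Xi_{i'}$, where $\Xi_{i'}$ is the sum of the vectors $\xi$ seen so far in task $i'$. The algorithm therefore needs only the matrices $\Psi_i\Psi_{i'}^*=\mathcal T(\sum_j\mathcal K_j)\mathcal T$, where
$$\mathcal K_0=\Psi_{i,0}\Psi_{i',0}^*,\qquad\mathcal K_j=\mathcal B_i(\mathcal K_{j-1}\otimes I)\mathcal B_{i'}^*.$$
All matrices in this recursion have size polynomial in $mnT$. Projection onto $\mathcal M$ clips the singular values of each coefficient. ∎

### B. Proof of Theorem 2

We encode the seed in a gain and the tuples in the systems. From labelled tuples alone, we then build costs whose unique optimal gain encodes the seed. A meta-policy with small regret on these tasks will break the generator.

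Let $P$ be secure for stretch $\alpha$, where $\alpha=4$ in part (a) and $\alpha=3\sigma+4$ in part (b). Security forces $P$ to be nonconstant and $k\ge2$. In part (a), we run the construction with $\delta=1$. Asymptotic notation refers to $\nu\to\infty$ with all constants fixed.

**Step 1: the gains.** There are $W\times W$ permutation matrices $O_l^{\pm1}$ and a vector $o\in\{\pm1\}^W$ with
$$P(y)=o^\top O_k^{y_k}\cdots O_1^{y_1}\mathbf e_1\qquad\text{for all }y\in\{\pm1\}^k.$$
Recording each bit in its own binary register gives $W=2^k$. For XOR-MAJ, a parity bit and a counter modulo $k+1$ give $W=2(k+1)$. Put
$$\mu=\delta/2,\qquad p=\gamma+\mu\le1,\qquad\tau=\lfloor(k-1)/p\rfloor,\qquad q=\nu^3.$$

Form a direct sum of coordinate spaces, called *slots*. For each index $j\le\nu$, there are two one-dimensional slots $j',j''$. For each pair $(l,j)$ with $l\le k$, there are $4\nu^2$ slots of dimension $W$, said to have type $(l,j)$.

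For $\hat s\in\mathbb R^\nu$, let $\Sigma(\hat s)$ be block diagonal. It acts as $\hat s_j$ on $j'$ and $j''$, and as $\frac{1+\hat s_j}2O_l^{+1}+\frac{1-\hat s_j}2O_l^{-1}$ on slots of type $(l,j)$. The state and input spaces consist of $\tau+1$ copies of the slot space, indexed by $0,\dots,\tau$. Set
$$K(\hat s)=I_{\tau+1}\otimes\Sigma(\hat s),\qquad m=(\tau+1)(2\nu+4kW\nu^3)\le5(\tau+1)kWq.\tag{8}$$

**Step 2: the systems.** The first $q$ tuples are *anchors*, and every task uses them. Each task also uses $q$ *test* tuples. In part (a), all tasks use the same test tuples. In part (b), each task uses fresh ones. In both cases, at most $\nu^\alpha$ tuples are needed for large $\nu$.

In task $i$, give each tuple $S=(j_1,\dots,j_k)$ its own slots of types $(1,j_1),\dots,(k,j_k)$, taking the first unused slot of each type. The demand for a type is binomial with mean $2\nu^2$. By a Chernoff bound, the assignment succeeds in all tasks with probability $1-o(1)$.

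Let $\Lambda_i$ map the $l$th slot of each tuple identically onto its $(l+1)$st slot for $l<k$, map $j'$ to $j''$, and vanish elsewhere. Then $\|\Lambda_i\|\le1$. Let $Z$ be the shift $\mathbf e_h\mapsto\mathbf e_{h+1}$ on $\mathbb R^{\tau+1}$, with $Z\mathbf e_\tau=0$. Define
$$A_i=(1-p)Z\otimes I,\qquad B_i=-\mu Z\otimes\Lambda_i,\qquad K_i=0.$$
These systems have norm at most $1$ and lie within distance $\delta$ of each other. In part (a) they are identical. For a sign vector $s$, the closed loop
$$A_i-B_iK(s)=Z\otimes\big((1-p)I+\mu\Lambda_i\Sigma(s)\big)\tag{9}$$
has norm at most $1-\gamma$, and its $(\tau+1)$st power vanishes. In particular $K(s)\in\Pi_i$. Likewise $0\in\Pi_i$.

**Step 3: probes.** A *probe* is a quadruple $(w,v,h,\beta)$ with $\|w\|,\|v\|\le1$ and $0\le h\le\tau$. Its *target* is $\beta$, and its *value* at a gain $K$ is
$$f(K)=v^\top K(A_i-B_iK)^hw.$$
Every $f$ is $\mathcal O(1)$-Lipschitz on $\{\|K\|\le\kappa\}$.

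We implement a probe by an episode of $\ell=\tau+2+\lceil\kappa^5\rceil$ steps, numbered from $0$. The disturbance at step $0$ is $w$. The cost at step $h+1$ is $|v^\top u+\beta|$, and the cost in each of the last $\lceil\kappa^5\rceil$ steps is $\|x\|$. All other costs and disturbances vanish. For a task made of such episodes,
$$J_i(K)\ge\sum_{\text{episodes}}|f(K)-\beta|\quad\text{for all }K\in\Pi_i,\quad\text{with equality at }K(s).\tag{10}$$
Indeed, suppose an episode starts from the state $x$. By (1), its cost at step $h+1$ is at least $|f(K)-\beta|-\kappa^3\|x\|$. Again by (1), each of the last $\lceil\kappa^5\rceil$ states of the preceding episode has norm at least $\|x\|/\kappa^2$, and their costs cover the deficit. Equality at $K(s)$ follows from the nilpotency of (9).

The *probe of a tuple* $S$ has $h=\tau$. Its vector $w$ is $\mathbf e_1$ in the first slot of $S$ in copy $0$. Its vector $v$ is $o/W$ in the last slot of $S$ in copy $\tau$. In the binomial expansion of the $\tau$th power of (9), only the term with $k-1$ factors $\Lambda_i\Sigma(s)$ reaches that slot. So for every sign vector $s$,
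$$f(K(s))=aP(s_S),\qquad a=\frac1W\binom{\tau}{k-1}\mu^{k-1}(1-p)^{\tau-k+1},$$
where $0^0=1$. Since $(\tau+1)p-1\le k-1<(\tau+1)p$, the integer $k-1$ is a mode of the binomial distribution with parameters $\tau,p$. Its probability is thus at least $1/(\tau+1)$. Using $p/\mu\le e^{2\lambda}$, we get
$$1\ge a\ge\frac{(\mu/p)^{k-1}}{W(\tau+1)}\ge\frac{e^{-2\lambda k}}{W(\tau+1)}.\tag{11}$$

**Step 4: making the optimum unique.** Let $b_S$ be the label of $S$, and let $\iota_j$ be the coordinate $j'$ of copy $0$. Each entry of $K(\hat s)$ has the form $\alpha_0+\alpha_1\hat s_j$ with $|\alpha_0|,|\alpha_1|\le1$. Every task uses the following *checks*, which are at most $2m^2$ probes.

1. For an entry $(g,g')$ with $\alpha_1=0$, use $(\mathbf e_{g'},\mathbf e_g,0,\alpha_0)$. For every other entry, except the entries $(\iota_j,\iota_j)$, use
$$\big(\tfrac12(\mathbf e_{g'}+\mathbf e_{\iota_j}),\ \tfrac12(\mathbf e_g-\alpha_1\mathbf e_{\iota_j}),\ 0,\ \alpha_0/4\big).$$
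2. For each $j$, let $w$ be the coordinate vector $j'$ in copy $0$ and $v$ the coordinate vector $j''$ in copy $1$, with $h=1$ and target $\mu$. The value at $K(\hat s)$ is $\mu\hat s_j^2$.
3. For each anchor $S$, use its probe with target $ab_S$.
4. If $P$ is even, that is, $P(-y)=P(y)$ for all $y$, use $(\mathbf e_{\iota_1},\mathbf e_{\iota_1},0,1)$. In this case we normalize the seed to have $s_1=1$, which changes no label.

Let $\mathcal E_i(K)$ be the sum of $|f(K)-\beta|$ over the checks of task $i$. The next lemma is proved in Appendix C.

**Lemma 3.** *Suppose $b_S=P(s_S)$. With probability $1-o(1)$ over the seed and the tuples, every task satisfies $\mathcal E_i(K(s))=0$ and*
$$\mathcal E_i(K)\ge\Omega(1/m)\,\|K-K(s)\|\qquad\text{whenever }\|K\|\le\kappa.$$

A task repeats each check $\lfloor T/(4\ell m^2)\rfloor$ times. It repeats the probe of each test tuple $r=\lfloor T/(2\ell q)\rfloor$ times, with targets $a\varepsilon$ for signs $\varepsilon$. Any remaining steps have zero cost and zero disturbance.

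The signs are chosen as follows. For a test tuple $S$, draw independent uniform signs $\varepsilon'$, one for each of its episodes in the whole sequence, and set
$$\varepsilon=b_S\operatorname{sgn}\Big(\sum\varepsilon'\Big)\,\varepsilon'.\tag{12}$$
The entire construction uses the tuples and labels, but not the seed.

By Hoeffding's inequality, except with probability $2Nqe^{-\nu^2/2}$, the signs of each tuple within each task have sum at most $\nu\sqrt r$ in absolute value. Suppose this event and the event of Lemma 3 hold. We have $|f-a\varepsilon|\ge a-f\varepsilon$, with equality when $f=\pm a$. Hence (10) gives, for $K\in\Pi_i$,
$$J_i(K)-J_i(K(s))\ge\big(\Omega(T/m^3)-\mathcal O(q\nu\sqrt r)\big)\,\|K-K(s)\|.$$
The bracket is positive for large $\nu$, because $T/m^3\ge m\sqrt T$ and $q\nu\sqrt r\le m^{5/6}\sqrt T$. The sequence is therefore aligned.

**Step 5: the distinguisher.** Let $n_0=Nqr$ be the number of test episodes. Let $q'$ be the total number of test tuples, so $q'=q$ in part (a) and $q'=Nq$ in part (b). Put $\vartheta=\sqrt{q'n_0/2}$. Suppose, for a contradiction, that for all large $\nu$ some polynomial-time meta-policy satisfies
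$$\mathbb ER_N^{\rm meta}\le\frac{a\vartheta}{2N}\quad\text{on every aligned sequence.}\tag{13}$$

Given labelled tuples, reject if the slot assignment fails. Otherwise build the tasks and simulate the meta-policy. In each test episode, let $\hat b$ be $-v^\top u/a$ at the measured step, clipped to $[-1,1]$. If the policy exceeds its time bound, use $\hat b=0$ from then on. Put $V=\sum\hat b\varepsilon$, summed over the test episodes. Average $V$ over $n_0$ simulations with fresh $\varepsilon'$ and fresh random coins, and accept if the average $\bar V$ is at least $\vartheta/4$.

*Uniform labels.* In each simulation, the signs (12) are independent and uniform, and they are independent of the tuples and the anchor labels. Each $\hat b$ is chosen before its sign is revealed. So $V$ is a sum of $n_0$ martingale differences bounded by $1$, and $\mathbb E\bar V^2\le\mathbb EV^2\le n_0$. The acceptance probability is at most $16n_0/\vartheta^2=32/q'=o(1)$.

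*Pseudorandom labels.* Fix a seed and tuples for which Lemma 3 holds. In a test episode, the policy pays at least $a(1-\hat b\varepsilon)$, while $K(s)$ pays $a(1-b_S\varepsilon)$. All other costs are nonnegative and vanish for $K(s)$. Thus
$$NR_N^{\rm meta}\ge a(V^\star-V),\qquad V^\star=\sum_S\Big|\sum\varepsilon'\Big|.$$
Khintchine's inequality gives $\mathbb EV^\star\ge\vartheta$. The sequence is aligned except with exponentially small probability, and always $V^\star-V\le2n_0$. So (13) implies $\mathbb EV\ge\vartheta/2-o(1)$. Since $|V|\le n_0$, the variance of $\bar V$ is at most $n_0$. By Chebyshev's inequality, we accept with probability $1-o(1)$.

This contradicts the security of $P$, so (13) fails for infinitely many $\nu$. By (8) and $r\ge T/(4\ell q)$,
$$\frac{a\vartheta}{2N}\ge\frac{a}{6\sqrt{5(\tau+1)kW\ell}}\,\sqrt{\frac{q'}{Nq}}\,\sqrt{mT}.\tag{14}$$
This proves (a) and (b). In part (a), the predicate does not depend on $\sigma$.

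Finally, under Assumption 4, part (b) has $k=42(3\sigma+4)\le294\sigma$, $W=2(k+1)$ and $\tau\le k/\gamma$. By (11), the coefficient of $\sqrt{mT}$ in (14) is at least $c'\sigma^{-4}e^{-588\lambda\sigma}$, where $c'>0$ depends only on $\kappa,\gamma$. Since $\lambda\ge\gamma/2$, this is at least $c\,e^{-600\lambda\sigma}$. ∎

## VI. Conclusion

Similar optimal gains suffice for meta-learning online control, even when the systems differ and the state dimension is large. For efficient learners, the rate of transfer is set by the number of inputs and by the ratio of the stability margin to the spread of the systems. Our upper bound is unconditional. The lower bounds rest on pseudorandomness assumptions and concern $m\to\infty$ with $T\ge m^8$. The exact constant in the exponent, and the best exponent for single-input systems, remain open.

## Appendix A: Proof of Lemma 1

We drop the task index, and write $M^\star$ for the parameter (3) of $K^\star$. Let $v_t(M)=\sum_hM^{[h]}w_{t-1-h}$. By Cauchy–Schwarz, $\|v_t(M)\|\le2\kappa_w\|M\|$.

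On $\mathcal M$ we also have $\|v_t(M)\|\le2\kappa^3\kappa_w/\gamma$. By (1), the played pair $(x_t,u_t)$ therefore has norm at most $C$. So does a subgradient $g_t$ of $c_t$ at that pair. Define $\nabla_t$ by
$$\langle\nabla_t,M\rangle=g_t^\top\sum_{h<t}\Gamma^{[h]}v_{t-h}(M).$$
Then $\|\nabla_t\|\le C$. By convexity, the excess cost over $K^\star$ at step $t$ is at most
$$g_t^\top\sum_{h<t}\Gamma^{[h]}v_{t-h}(M_{t-h}-M^\star)\le\langle\nabla_t,M_t-M^\star\rangle+C\sum_{h<t}\|\Gamma^{[h]}\|\,\|M_t-M_{t-h}\|.$$
Sum over $t$ and expand $M_t-M_{t-h}$ into increments. For each $h$, every increment occurs at most $h$ times. Since $\sum_hh\|\Gamma^{[h]}\|\le C$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

*Part (i).* Since $h+h'+1\le(h+1)(h'+1)$, multiplication on either side by a fixed series $F$ has norm at most $\sum_h(h+1)\|F^{[h]}\|$. By (1), this gives $\|\Psi_{i,0}\|\le C$.

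Next consider the product of an $m\times m$ series and an $m\times n$ series, as a linear map on their tensor product. An entry of the $h$th output coefficient is a sum over a lag $h'\le h$ and an inner index with $m$ values. Different output entries use disjoint coordinates of the tensor. Moreover,
$$\sum_{h'=0}^h\frac{(h+1)^2}{(h'+1)^2(h-h'+1)^2}\le\sum_{h'=0}^h\Big(\frac1{h'+1}+\frac1{h-h'+1}\Big)^2<9.$$
By Cauchy–Schwarz, this map has norm at most $3\sqrt m$.

Now write
$$\mathcal B_i\big(X\otimes(\phi_0,X')\big)=\phi_0X\,(z\Delta_iY_1^{K_1})+\big(X\,z\Delta_i\Gamma_1\big)X'.$$
The series $Xz\Delta_i\Gamma_1$ is $m\times m$, and $\|\Delta_i\|\le2\kappa_\theta$. The two preceding bounds give $\|\mathcal B_i\|\le C\sqrt m$. Hence $\|\Psi_{i,j}\|\le C(C\sqrt m)^j$, and summing over $j\le d$ proves (i).

*Part (ii).* If $D_K>\gamma/(2\kappa^2\kappa_\theta)$, take $\bar\omega=0$ and use $\|M_i(K_i^\star)\|\le C\sqrt m$. Otherwise put
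$$\bar K=K_1^\star,\qquad\bar\phi=(1,M_1(\bar K)),\qquad\bar\omega_j=\bar\phi^{\otimes(j+1)}.$$
Since $\|\bar\phi\|\le C\sqrt m$, we have $\|\bar\omega\|\le\psi\sqrt m$ for $C_0$ large enough.

The closed-loop matrices of $\bar K$ and $K_i^\star$ on system $i$ differ by at most $\kappa_\theta D_K$. Expanding the $h$th power of the former and using (1) bounds its norm by
$$\kappa^2(1-\gamma+\kappa^2\kappa_\theta D_K)^h\le\kappa^2(1-\gamma/2)^h.$$
Telescoping the difference of the two powers in (3) then gives
$$\|M_i(K_i^\star)^{[h]}-M_i(\bar K)^{[h]}\|\le CD_K(h+1)e^{-\gamma h/2}.\tag{15}$$

By (4), $Y(\bar\phi)=Y_1^{\bar K}$. So $\Psi_{i,j}\bar\omega_j$ is $[K_i,I]$ times the $j$th term of (6) at $K=\bar K$. If $\delta=0$, then $\Psi_i\bar\omega=M_i(\bar K)$ and (15) suffices.

Suppose $\delta>0$. The $h$th coefficient of the $j$th term of (6) is a sum of $\binom hj$ products. Each product has norm at most $\chi(\chi\delta)^j(1-\gamma)^{h-j}$. Put $\zeta=e+\gamma/(2\chi\delta)$. For $h\le H$, the terms with $j>d$ contribute at most
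$$\chi\,\zeta^{-(d+1)}(1-\gamma+\zeta\chi\delta)^h\le\chi\,\zeta^{-(d+1)}e^{-\gamma h/2}e^{e\chi\delta H}\le\chi\,e^{-\gamma h/2}\zeta^{-(d+1)/2}.\tag{16}$$
The last step uses $e\chi\delta H=(d+1)/2$ and $\zeta\ge e$. For $h>H$, the coefficient of $\Psi_i\bar\omega$ is zero, and
$$\|M_i(K_i^\star)^{[h]}\|\le2\kappa^3e^{-\gamma h/2}e^{-\gamma H/2}.\tag{17}$$

Concavity of the logarithm gives $\frac12\log\zeta\ge\lambda/(4\chi)$. Since $\gamma/\delta\ge\lambda$, we also have $\gamma H/2\ge\lambda(d+1)/(4e\chi)$. As $4e\chi\le16\kappa^3$, the bounds (15)–(17) show that the $h$th coefficient of $M_i(K_i^\star)-\Psi_i\bar\omega$ has spectral norm at most
$$C(h+1)e^{-\gamma h/2}\big(D_K+e^{-\lambda(d+1)/(16\kappa^3)}\big).$$
Each coefficient has $m$ rows, so its Frobenius norm is at most $\sqrt m$ times its spectral norm. Summing over $h$ proves (ii). ∎

## Appendix C: Proof of Lemma 3

The identity $\mathcal E_i(K(s))=0$ holds by construction.

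*The anchors determine the seed.* With probability $1-o(1)$, the seed has at least $\nu/3$ entries of each sign. Fix such an $s$ and a sign vector $s'\ne s$, with $s'\ne-s$ if $P$ is even. We claim that a random tuple has $P(s_S)\ne P(s'_S)$ with probability $\Omega(1/\nu)$.

For each sign $y_0$, let $\varphi(y_0)$ be a most frequent value of $s'_j$ among the indices with $s_j=y_0$. Call $j$ *regular* if $s'_j=\varphi(s_j)$. There are at least $\nu/6$ regular indices of each sign. We apply $\varphi$ to vectors coordinatewise.

If $P(y)\ne P(\varphi(y))$ for some $y$, then the tuples of regular indices with $s_S=y$ separate $s$ from $s'$. They form a constant fraction of all tuples.

Otherwise $P=P\circ\varphi$. Since $P$ is nonconstant, either $\varphi$ is the identity, or $\varphi$ is negation and $P$ is even. In both cases $s'\ne\varphi(s)$, so some index $j$ is irregular. Choose $y$ and $l$ such that flipping $y_l$ changes $P(y)$. We may assume $y_l=s_j$. Consider the tuples with $s_S=y$ that have $j$ in position $l$ and regular indices elsewhere. For these, $s'_S$ is the image under $\varphi$ of $y$ with its $l$th sign flipped, so they separate $s$ from $s'$. They form an $\Omega(1/\nu)$ fraction of all tuples, which proves the claim.

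By a union bound, the anchors separate $s$ from every such $s'$, except with probability $2^\nu(1-\Omega(1/\nu))^{\nu^3}=o(1)$. When $P$ is even, check 4 excludes $-s$. So for every sign vector $s'\ne s$, the gain $K(s')$ misses the target of some check by at least $2a$.

*Rounding.* Let $\|K\|\le\kappa$. Put $\mathcal E=\mathcal E_i(K)$ and $\hat s_j=K_{\iota_j\iota_j}$, so that $\|K(\hat s)\|\le\kappa$.

By check 1, each constant entry of $K(\hat s)$ differs from the corresponding entry of $K$ by at most $\mathcal E$. For any other checked entry $(g,g')$, four times the value of its probe is
$$K_{gg'}-\alpha_1\hat s_j+K_{g\iota_j}-\alpha_1K_{\iota_jg'}.$$
The positions $(g,\iota_j)$ and $(\iota_j,g')$ lie outside the diagonal blocks, so these two entries of $K$ are at most $\mathcal E$ in absolute value. Every entry of $K-K(\hat s)$ is therefore at most $6\mathcal E$ in absolute value, and $\|K-K(\hat s)\|\le6m\mathcal E$.

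Check 2 and the Lipschitz property give $|\hat s_j^2-1|=\mathcal O(m\mathcal E)$. Put $s'=\operatorname{sgn}\hat s$. Then $|\hat s_j-s_j'|\le|\hat s_j^2-1|$, and hence $\|K-K(s')\|=\mathcal O(m\mathcal E)$.

If $s'=s$, the lemma follows. Otherwise the check missed by $K(s')$ gives $2a\le\mathcal E+\mathcal O(m\mathcal E)$, so $m\mathcal E=\Omega(1)$. In that case $\|K-K(s)\|\le2\kappa=\mathcal O(m\mathcal E)$ as well. ∎
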